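# The Learnability of Multiplayer Full-Information Games against a Delayed Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M\ge2$ cooperating players who act simultaneously, have only independent private randomness, and see the loss table and the joint action after each round. An adaptive adversary is known to force linear regret on them. We determine how much of this impossibility survives when the adversary sees the joint actions $d$ rounds late. For unrestricted losses, $K\ge2$ arms per player and $T\ge M\log K$, the minimax expected regret is $\Theta(\sqrt{TM\log K}+T/(d+1))$. For every fixed polytope of loss tables, the long-run regret per round is either zero for all large $d$, of order $(\log d)/d^2$, or of order $1/d$. All three cases occur, and an explicit criterion distinguishes them. For $M$ transmitters sharing $K>M$ channels with collisions, the critical delay is asymptotically $M$: regret is linear if $d\le M-2$, and $O(M^{3/2}\sqrt{T\log K})$ if $d\ge M+C\log M$.

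## 1 Introduction

A single learner facing adversarial losses achieves regret $O(\sqrt T)$ by sampling from the Hedge distribution (Freund & Schapire, 1997). A team that randomizes independently cannot generally sample from that distribution. *The Learnability of the Multiplayer Adversarial Bandit Problem*, cited below as [LMAB], turns this obstacle into a regret lower bound of $T/4$ through its Skull Adversary. It explains the bound by the small dimension of the set of product distributions, and it proposes wireless jamming as an application. In the collision model of channel selection, Bubeck et al. (2020) had shown that an adaptive adversary forces linear regret on two players.

Both adversaries use the players' current action probabilities. Since the players may react to one another's latest moves, computing those probabilities requires up-to-date observations. If the adversary's observations arrive late, recent moves become a temporary shared secret. That secret expires, and renewing it by moving at random may itself cause miscoordination. We ask what the renewal costs. Further related work is discussed in Appendix A.

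**Our contribution** We keep simultaneous moves and full information, and we give the players no message channel or shared seed. Write $D=d+1$.

1. For unrestricted losses, a delayed Skull Adversary forces regret $T/(4D)$. An algorithm matches this, and the centralized lower bound, up to universal constants (Theorems 1 and 5).
2. Every polytope of loss tables has one of three types, defined in Section 2. In type I, a finite delay permits regret $O(\sqrt T)$. In types II and III, the long-run regret per round is $\Theta(\log(2D)/D^2)$ and $\Theta(1/D)$, respectively. The constants depend on the game (Theorems 3 and 8).
3. In the collision model with $K>M$ channels, the least delay permitting sublinear regret lies between $M-1$ and $M+O(\log M)$, uniformly in $K$ (Theorems 4 and 9).

## 2 Preliminary

**Multi-Player Setting with a Delayed Adversary.** The joint action space is $\mathcal A=\prod_{i=1}^M\mathcal A_i$, where $M\ge2$ and each $\mathcal A_i$ is finite with at least two elements. A *game* is a polytope $\mathcal L=\operatorname{conv}\{\ell^1,\dots,\ell^J\}\subseteq[0,1]^{\mathcal A}$ of loss tables. Round $t$ proceeds as follows.

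1. The adversary chooses $\ell_t\in\mathcal L$. It knows the players' strategies, its earlier tables, and $\mathbf a_1,\dots,\mathbf a_{t-D}$.
2. Without seeing $\ell_t$, the players simultaneously choose the coordinates of $\mathbf a_t$, using independent private randomness.
3. Every player observes $\ell_t$ and $\mathbf a_t$.

The players know $\mathcal L$, $d$ and $T$. Their regret is
$$R_T=\mathbb E\Big[\sum_{t=1}^T\ell_t(\mathbf a_t)-\min_{a\in\mathcal A}\sum_{t=1}^T\ell_t(a)\Big].$$
The case $d=0$ is the usual adaptive adversary. Increasing $d$ can only help the players.

**The Type of a Game.** Let $v(a)=(\ell^1(a),\dots,\ell^J(a))$ and $Q=\operatorname{conv}v(\mathcal A)+\mathbb R_+^J$. The bounded edges of $Q$ describe the ties between adjacent optimal choices. Two joint actions are *neighbors* if they differ in exactly one coordinate. A game has

- **type I** if, for every bounded edge $E$ of $Q$ and each endpoint $u$ of $E$, there are neighbors $a,b$ with $v(a)=u$ and $v(b)\in E$;
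- **type III** if, for some bounded edge $E$, no two neighbors $a,b$ satisfy $v(a),v(b)\in E$;
- **type II** otherwise.

The $2\times2$ Skull game has $v(1,1)=(\frac12,0)$, $v(2,2)=(0,\frac12)$ and $v=(1,1)$ off the diagonal. It has type III. Duplicating one of player 2's actions gives type II, and duplicating both gives type I. At $d=0$, the bound $T/4$ holds in all three games.

**Defaults and Surprises.** Against given tables, the event that the players produce given actions is an intersection of events concerning their separate random seeds. Hence the law $p_t$ of $\mathbf a_t$ given the public history is a product law. On histories of probability zero, choose any product law.

Our lower bounds use deterministic adversaries. Such an adversary can compute the law $\bar p_t$ of $\mathbf a_t$ given $\mathbf a_1,\dots,\mathbf a_{t-D}$ before choosing $\ell_t$. For every fixed distribution $w$ on $\mathcal A$,
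$$R_T\ge\sum_t\mathbb E\langle\ell_t,\bar p_t-w\rangle. \tag{1}$$

Each proof assigns a *default* joint action to every product law. Let $m_t$ be the default of $p_t$, and call round $t$ a *surprise* if $\mathbf a_t\ne m_t$. The adversary can simulate the rounds it has not seen by assuming that defaults were played. This gives a forecast $\hat p_t$, with default $\hat m_t$. If there is no surprise in the interval $(t-D,t)$, then $p_t=\hat p_t$.

## 3 Lower Bounds for Simultaneous Action Selection

### 3.1 Unrestricted Losses

We apply the tables of [LMAB] to $\bar p_t$. The new point is that every unpredictable move can be charged to miscoordination.

**Theorem 1 (Delayed Skull Adversary)** *If $\mathcal L=[0,1]^{\mathcal A}$, then against every strategy some adversary of delay $d$ forces $R_T\ge T/(4D)$.*

**Proof:** Let $a=(1,\dots,1)$ and $b=(2,\dots,2)$. Assign loss $1/2$ to the likelier of these under $\bar p_t$, loss $0$ to the other, and loss $1$ elsewhere. With $w$ uniform on $\{a,b\}$ and $o_t=\mathbb P(\mathbf a_t\notin\{a,b\})$, inequality (1) gives
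$$R_T\ge\sum_t\Big(o_t+\tfrac12\mathbb E\max\{\bar p_t(a),\bar p_t(b)\}-\tfrac14\Big). \tag{2}$$
The expected maximum is at least $(1-o_t)/2$, so $R_T\ge\frac34\sum_to_t$.

Suppose a product law $p$ has mass $o$ outside $\{a,b\}$. Exchanging the first coordinates of $a$ and $b$ gives two other actions $a',b'$, and
$$p(a)p(b)=p(a')p(b')\le o^2/4.$$
Take the likelier of $a,b$ as the default. A surprise then has probability at most $3o/2$. The expected maximum in (2) is therefore at least
$$\mathbb P(\mathbf a_t=\hat m_t)\ge1-\tfrac32\sum_{t-D<s\le t}o_s.$$
Consequently $R_T\ge T/4-\frac34(D-1)\sum_to_t\ge T/4-(D-1)R_T$. $\square$

### 3.2 General Games

In this subsection, the default of a product law consists of each player's likeliest action.

**Lemma 2** *Suppose every neighbor of every element of $W\subseteq\mathcal A$ lies in $O\subseteq\mathcal A$. If $p$ is a product law with default $m$, then*
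$$p\{a\ne m:\ a\in W\text{ or }m\in W\}\le\Gamma p(O),\qquad\Gamma=M|\mathcal A|.$$

**Proof:** Suppose $m\in W$. Some player departs from $m$ with probability at least $(1-p(m))/M$. Independently, all the others follow $m$ with probability at least $1/|\mathcal A|$. The resulting action lies in $O$.

Suppose $m\notin W$. For $a\in W$, change one coordinate where $a$ differs from $m$ to its default. This gives a neighbor that is at least as likely, so $p(a)\le p(O)$. Now sum over $W$. $\square$

We call a surprise of the kind counted in Lemma 2 a *slip*.

**Theorem 3** *For each game of type II or III there are $c,C>0$ such that, for all $d$ and $T\ge CD$, every strategy can be forced to incur*
$$R_T\ge cT\,\frac{\log(2D)}{D^2}\quad\text{in type II},\qquad R_T\ge\frac{cT}{D}\quad\text{in type III}.$$

**Proof:** Let $E=[u,u']$ be an edge witnessing type III or, in type II, an edge at which the type I condition fails at $u$. Partition $\mathcal A$ into
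$$U=v^{-1}(u),\qquad V=v^{-1}(E\setminus\{u\}),\qquad O=\mathcal A\setminus(U\cup V).$$

*The adversary.* The edge $E$ is the set of minimizers over $Q$ of a linear functional $\lambda$. Since $E$ is bounded, all coordinates of $\lambda$ are positive, and we normalize their sum to one. The nonzero vector $u'-u$ is orthogonal to $\lambda$, so it is not constant. Thus there is $g$ with $\sum_jg_j=0$ and $\langle g,u'-u\rangle=1$. Put
$$\phi=\min_{a\in V}\langle g,v(a)-u\rangle\in(0,1].$$
Choose $\kappa>0$ so small that each $\lambda'\in\{\lambda,\lambda\pm\kappa g\}$ is a probability vector satisfying $\langle\lambda',v(a)-x\rangle\ge\kappa$ for all $a\in O$ and $x\in E$.

Fix $\epsilon\in(0,\frac12]$. Call round $t$ *high* if $\bar p_t(V)\ge\epsilon$, and *low* if $\bar p_t(V)\le\phi\epsilon/4$. The adversary plays the table $\langle\lambda',v(\cdot)\rangle$, with $\lambda'=\lambda+\kappa g$ in high rounds, $\lambda'=\lambda-\kappa g$ in low rounds, and $\lambda'=\lambda$ otherwise.

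Compare with a mixture whose loss vector is $u+\frac{\phi\epsilon}2(u'-u)$. In the three cases, the conditional excess loss is at least
$$\kappa\big(\bar p_t(O)+\tfrac\phi2\bar p_t(V)\big),\qquad\kappa\big(\tfrac12\bar p_t(O)+\tfrac{\phi\epsilon}4\big),\qquad\kappa\bar p_t(O).$$
By (1), $R_T\ge\frac{\kappa\phi}4\sum_t\gamma_t$, where
$$\gamma_t=\mathbb P(\mathbf a_t\in O)+\mathbb P(\mathbf a_t\in V,\ t\text{ high})+\epsilon\,\mathbb P(t\text{ low}).$$
We bound the sum $\gamma$ of these terms over one interval, and then add over disjoint intervals.

*Type III.* Take $\epsilon=1/2$, $W=U\cup V$ and an interval $(t-D,t]$. Every surprise is a slip or a visit to $O$. Hence the interval contains a surprise with probability at most $(\Gamma+1)\gamma$.

Round $t$ is high or low with probability at most $2\gamma$. If it is neither, then $\phi/8<\bar p_t(V)<1/2$, so the forecast $\hat m_t$ fails with conditional probability at least $\phi/8$. Therefore
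$$1\le2\gamma+8(\Gamma+1)\gamma/\phi.$$
Each interval of length $D$ thus contributes a positive constant.

*Type II.* We may assume $D$ is large, since an adversary can ignore its most recent observations. Take
$$W=U,\qquad k=\lfloor\tfrac12\log_{|\mathcal A|}D\rfloor\ge1,\qquad\epsilon=\frac k{16D}\le\frac1{8\sqrt D}.$$
On an interval $(s,s+2D]$, consider three events.

- (a) There is a slip, a visit to $O$, or a visit to $V$ in a high round.
- (b) There are more than $k$ visits to $V$ in rounds that are not high.
- (c) Neither (a) nor (b) occurs, but $V$ is visited in the second half.

Event (a) has probability at most $(\Gamma+1)\gamma$. By Markov's inequality, (b) has probability at most $2D\epsilon/k=1/8$.

For (c), condition on the history through round $s$. Without slips, the action is forced whenever the default is in $U$, and it lies outside $U$ whenever the default does. The trajectories in (c) therefore form a tree with at most $k$ branching rounds on each path. There are at most $|\mathcal A|^k\le\sqrt D$ of them. Each visits $V$ in a round $t>s+D$ that is not high. Given its history through $t-D$, that visit has probability less than $\epsilon$. Thus each trajectory has probability less than $\epsilon$, and (c) has probability at most $1/8$.

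Call the history through $s+D$ *dormant* if its continuation by defaults stays in $U$ for the next $D$ rounds. Outside (a), (b) and (c), the history is dormant. From a dormant history, reaching $V$ in round $s+2D$ requires a slip. So either that round is low, or a slip has conditional probability at least $\phi\epsilon/4$. It follows that
$$\tfrac34-(\Gamma+1)\gamma\le\mathbb P(\text{dormant})\le\frac\gamma\epsilon+\frac{4\Gamma\gamma}{\phi\epsilon}.$$
Each interval of length $2D$ therefore contributes $\gamma=\Omega(\epsilon)=\Omega((\log D)/D)$. $\square$

### 3.3 The Jamming Game

Each player now chooses one of $K>M$ channels, and the adversary chooses $y\in[0,1]^K$. A player alone on channel $k$ loses $y_k$, and a colliding player loses $1$. The team incurs the average loss
$$\ell^y(a)=1-\frac1M\sum_k(1-y_k)\chi_k(a),$$
where $\chi_k(a)$ indicates that exactly one player uses channel $k$.

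The hard target uses a spare channel with small probability $\epsilon$, vacating each of $M$ other channels with probability $\epsilon/M$. Only one player per round can safely decide whether to take the spare channel. Accumulating probability $\epsilon$ unseen therefore takes $M$ rounds.

**Theorem 4** *In the jamming game with $d\le M-2$, every strategy can be forced to incur*
$$R_T\ge\frac{\lfloor T/(2M)\rfloor}{576M^{13}}.$$

**Proof:** Number the channels from $0$ and put $\epsilon=1/(2M^2)$. Let $x_0=\epsilon$, let $x_j=1-\epsilon/M$ for $j\in[M]$, and let $x_k=0$ otherwise. This is the mean of $\chi$ under a mixture of collision-free actions.

Let $\bar x_t$ be the mean of $\chi$ under $\bar p_t$. The adversary sets $y_k=0$ if $\bar x_{t,k}<x_k$, and $y_k=1$ otherwise. By (1),
$$R_T\ge\frac1M\sum_t\mathbb E\Delta_t,\qquad\Delta_t=\sum_k(x_k-\bar x_{t,k})_+.$$
If $a$ uses $M$ distinct channels from $\{0,\dots,M\}$, let $Z(a)$ be the unused one. Otherwise set $Z(a)=\bot$. For $j\in[M]$, we have
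$$\bar p_t(Z=\bot)\le\Delta_t,\qquad\bar p_t(Z=j)\le\frac\epsilon M+\Delta_t, \tag{3}$$
$$\bar p_t(Z\in[M])\le\epsilon+\Delta_t,\qquad\bar p_t(Z\ne0)\ge\epsilon-\Delta_t. \tag{4}$$
The first inequality holds because $\sum_{k=0}^M\chi_k\le M-\mathbf 1\{Z=\bot\}$. The others hold because $Z=k$ implies $\chi_k=0$.

*Defaults.* Let $p$ be a product law and $o=p(Z=\bot)$. Call a channel $k\le M$ *active* for player $i$ if $p_i(k)>\sqrt o$. No channel is active for two players, since they would collide with probability greater than $o$. Hence at most two joint actions consist entirely of active choices. If there are two, they have different values of $Z$.

All other actions have total probability at most $o+M(M+1)\sqrt o\le2M^2\sqrt o$. We can therefore choose a default $m$ and a label $j(p)\in[M]$ such that
$$p\{a\ne m:\ Z(a)\ne j(p)\}\le2M^2\sqrt o. \tag{5}$$

*One interval.* Consider $(s,s+2D]$. Let $\Delta$ be the largest value of $\mathbb E\Delta_t$ on it. Assume $\Delta\le1$, and put $\vartheta=3M^2\sqrt\Delta$. By (3)–(5) and Jensen's inequality, a surprise in any given round has probability at most $\epsilon+\vartheta$. The same bound holds for $Z(\mathbf a_t)\ne0$.

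Let $t^*=s+2D$. Let $A$ be the event that the first half has no surprise and $Z(\mathbf a_{t^*})\ne0$. Conditioning on the history through $s+D$ and using (4),
$$\mathbb P(A)\ge\epsilon\big(1-D(\epsilon+\vartheta)\big)-\Delta.$$

Suppose the first surprise of the interval occurs at a given round $t$ of the second half. Then $p_t=\hat p_t$. Thus either $Z(\mathbf a_t)=j(\hat p_t)$, a label determined by the history through $t-D$, or the event in (5) occurs. This has probability at most $\epsilon/M+\vartheta$.

Suppose instead that $A$ occurs without a surprise. Then $\mathbf a_{t^*}=\hat m_{t^*}$ and $Z(\hat m_{t^*})\ne0$. The latter event has probability at most $(D+1)(\epsilon+\vartheta)$, since it requires a surprise in the second half or $Z(\mathbf a_{t^*})\ne0$. By (3) and $D+1\le M$, this case has probability at most $\epsilon(\epsilon+\vartheta)+\Delta$.

Combining the estimates gives
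$$\epsilon\Big(1-\frac DM\Big)\le(D+1)\epsilon(\epsilon+\vartheta)+D\vartheta+2\Delta\le M\epsilon^2+2M\vartheta.$$
The left side is at least $\epsilon/M$. Hence $1/(4M^3)\le6M^3\sqrt\Delta$, that is, $\Delta\ge1/(576M^{12})$. This also holds if $\Delta>1$. Summing over disjoint intervals completes the proof. $\square$

## 4 Matching Algorithms under Full Information

All players compute the Hedge distribution
$$w_t(a)\propto\exp\Big(-\eta\sum_{s<t}\ell_s(a)\Big)$$
on a set of $N$ joint actions that always contains a best action in hindsight. For every loss sequence, $\sum_t\langle\ell_t,w_t\rangle$ exceeds the best cumulative loss by at most $(\ln N)/\eta+\eta T/8$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Each round changes every weight by a factor in $[e^{-\eta},e^\eta]$, so $\|w_{t+1}-w_t\|_1\le2\eta$.

Let $\mathcal G_t$ be generated by the adversary's randomness and the players' coins drawn through round $t-D$. The tables $\ell_1,\dots,\ell_t$ and the weights $w_1,\dots,w_t$ are $\mathcal G_t$-measurable. Later coins are independent of $\mathcal G_t$.

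### 4.1 Unrestricted Losses

**Theorem 5** *In every game and for every delay, the players can guarantee*
$$R_T\le\sqrt{(T/2)\ln|\mathcal A|}+7\sqrt T+9T/D.$$

**Proof:** Run Hedge on $\mathcal A$. Use blocks of length $n=\min\{\lfloor D/2\rfloor,\lfloor\sqrt T\rfloor\}$. The bound is trivial if $n<2$.

In the first round of a block, all players choose uniformly. In each remaining round $t$, they play $\psi_t(\theta)$, where $\theta$ is the preceding block's seed and $\psi_t$ is specified below. There is one exception: player 1 privately chooses one of these $n-1$ rounds uniformly and plays a different action in it. The opening joint action and the time of this deviation form the new seed. Everyone observes it, and it is uniform on $|\mathcal A|(n-1)$ values.

Choose $\psi_t$ to assign at least $\lfloor|\mathcal A|(n-1)w_t(a)\rfloor$ seed values to each $a$. Since $2n\le D$, the preceding seed is independent of $\mathcal G_t$. The conditional law of $\psi_t(\theta)$ is therefore within total variation $1/(n-1)$ of $w_t$.

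The first block uses an arbitrary seed and costs at most $n$ more than Hedge. Each later block costs at most $3$ more in expectation. Finally, $n+3T/n\le7\sqrt T+9T/D$, and optimizing $\eta$ gives the claim. $\square$

Independent fair binary losses force regret $\Omega(\sqrt{T\log N})$ on any learner with $N\ge2$ actions when $T\ge\log N$ (see Orabona & Pál, 2015). With Theorems 1 and 5, this gives the rate $\Theta(\sqrt{TM\log K}+T/D)$. Theorem 5 also matches the type III bound of Theorem 3.

### 4.2 General Games

To do better, the rounds that produce randomness must themselves be part of the desired mixture.

A *switch* is a pair $(\alpha^0,\alpha^1)$ of product laws that agree in all factors but one, where they have disjoint supports. The player controlling that factor is the *sender*, and its choice of side reveals a bit to the team. Two neighbors form a switch. The *midpoint* of a switch is $(\alpha^0+\alpha^1)/2$.

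To send $B-1$ bits in $B$ rounds, the sender draws a fresh fair bit $\xi$, sends $\xi$, and then sends each message bit XOR $\xi$. Each of these rounds, considered alone, has the midpoint as its law.

We divide time into *epochs* of length $\lceil\delta/\eta\rceil$, where $0<\delta\le1$. Within an epoch, all weights stay within a factor $e^{\delta}$ of their starting values. Call a round *settled* if it is not among the first $D$ of its epoch. Suppose every settled round satisfies
$$\mathbb E[\ell_t(\mathbf a_t)\mid\mathcal G_t]\le\langle\ell_t,w_t\rangle+O(\eta D)+r. \tag{6}$$
There are at most $D(\eta T/\delta+1)$ other rounds. Optimizing $\eta$, or using $R_T\le T$ when $D>T$, gives
$$R_T\le rT+O\big(\sqrt{DT\ln N/\delta}\big). \tag{7}$$

In the next two lemmas, $\pi_t$ is a target law, with a given decomposition, that all players compute from the past tables.

**Lemma 6 (Block Scheme)** *Fix $n$ and $L$ for an epoch, and let $B=1+\lceil\log_2(nL^2)\rceil$. Suppose*
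$$\pi_t=\tfrac1n\mu_t+\big(1-\tfrac1n\big)\beta_t,$$
*where $\mu_t$ is a mixture of at most $L$ midpoints of switches and $\beta_t$ is a mixture of at most $L$ product laws. If $D\ge2nB$, the players can ensure that in each settled round, the law of $\mathbf a_t$ given $\mathcal G_t$ is $\pi_s$ for some $s\in(t-D,t]$.*

**Proof:** A block consists of $n$ slots of $B$ rounds. Its instruction names a slot, a switch and a product law. The first instruction is arbitrary. Outside the named slot, the team plays the named product law. Inside it, the named switch is used to send the next instruction.

The sender draws the three parts of that instruction independently. The slot is uniform, and the other parts follow the mixtures $\mu_s$ and $\beta_s$, where $s$ is the first round of the current block.

The instruction and any mask bit used in round $t$ were drawn after round $t-2nB\ge t-D$. Averaging over them gives the claim. $\square$

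When the target is close to a single action, even one transmission per block is too frequent. The next scheme transmits only after a rare alarm.

---

**Algorithm 1** `Alarm`

**Input:** a switch $(\alpha^0,\alpha^1)$, product laws $\beta_1,\dots,\beta_L$, a probability $h$, and lengths $G$, $F$ and $B=1+\lceil\log_2L\rceil$.

1. In every round, the sender privately makes a *proposal* with probability $h$. It is *accepted* if there was no proposal in the preceding $G$ rounds of the epoch.
2. While idle, the team plays $\alpha^0$.
3. If a proposal is accepted in round $\tau$, the sender raises an *alarm* by choosing $\alpha^1$, and draws an index $j\sim\sigma_\tau$.
4. It sends $j$ during the next $B$ rounds.
5. The team then *holds* $\beta_j$ for $F$ rounds and returns to idle.

---

Away from the start of the epoch, acceptance has probability $q=h(1-h)^G$. Every $q\le1/(4G)$ is attained by some $h\le2q$, because $2q(1-2q)^G\ge q$.

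**Lemma 7 (Alarm Scheme)** *Let $G=B+F$ and $q\le1/(4G)$, and let $\mu$ be the midpoint of the switch. Suppose*
$$\pi_t=q\alpha^1+Bq\mu+Fq\sum_j\sigma_t(j)\beta_j+\big(1-(G+1)q\big)\alpha^0.$$
*If $D>2G$, then in each settled round of Algorithm 1, the law of $\mathbf a_t$ given $\mathcal G_t$ is an average of laws $\pi_s$ with $s\in(t-D,t]$.*

**Proof:** Accepted proposals are more than $G$ rounds apart, so their procedures never overlap. The role of round $t$ depends only on proposals in $[t-2G,t]$, which are independent of $\mathcal G_t$. Each of the $G+1$ positions in a procedure has probability $q$. The law is therefore the uniform average of $\pi_s$ over $t-G\le s\le t-B-1$. $\square$

**Theorem 8** *For each game of type I there are $d_0,C$ such that the players can guarantee $R_T\le C\sqrt T$ whenever $d\ge d_0$. For each game of type II there is $C$ such that, for every $d$, they can guarantee*
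$$R_T\le C\Big(T\,\frac{\log(2D)}{D^2}+\sqrt{DT}\Big).$$

**Proof:** Run Hedge on the $N$ vertices of $Q$, with one joint action representing each. If $N=1$, that action is always optimal. Otherwise take $\delta=\ln2$. All constants below depend only on the game, and vector inequalities are coordinatewise.

*Putting weight on an edge.* Let $u,z$ be distinct vertices. The edges at $u$ generate the tangent cone of $Q$, so
$$z-u=\sum_e\lambda_e(u_e-u)+b,$$
where the $[u,u_e]$ are bounded edges, $\lambda_e\ge0$ and $b\ge0$. Some $\lambda_e$ is positive, since otherwise $z$ would be the midpoint of $u$ and $u+2b$. With $\theta=1/(1+\sum_e\lambda_e)$,
$$(1-\theta)u+\theta z\ \ge\ \theta u+\theta\sum_e\lambda_eu_e. \tag{8}$$
Both sides are convex combinations.

At the start of an epoch, let $u$ and $z$ be the heaviest and second heaviest vertices, and put $\epsilon=1-w(u)$. Throughout the epoch,
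$$w_t(u)\ge\frac1{2N},\qquad w_t(z)\ge\frac\epsilon{2N},\qquad1-w_t(u)\le2\epsilon.$$
Remove from $w_t$ mass $\epsilon/(4N)$ distributed as on the left of (8), and put it back as on the right. The resulting law $\tilde w_t$ has no larger loss than $w_t$ under any table. There are a constant $c>0$ and a bounded edge $E=[u,u']$, fixed for the epoch, such that
$$\tilde w_t(u)\ge c\epsilon,\qquad\tilde w_t(u')\ge c\epsilon,\qquad1-\tilde w_t(u)\le3\epsilon. \tag{9}$$

*Large $\epsilon$.* In both types, two neighbors have their loss vectors on $E$. The loss vector of their midpoint is a mixture of $u$ and $u'$. Put $n=\lceil1/(c\epsilon)\rceil$. By (9), we can subtract $1/n$ times this mixture from $\tilde w_t$ and keep all weights nonnegative. Lemma 6, with $L=N$, then gives (6) with $r=0$ whenever
$$D\ge C'\epsilon^{-1}\log(2/\epsilon). \tag{10}$$

*Small $\epsilon$, type I.* Use Lemma 7 with the representatives of the vertices as the $\beta_j$. Choose the switch so that $\alpha^0$ has loss vector $u$ and $\alpha^1$ has loss vector on $E$. Set
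$$q=\frac{c\epsilon}{B+1},\qquad F=\Big\lceil\frac{3(B+1)}c\Big\rceil.$$
Expressed as mixtures of $u$ and $u'$, the alarm and transmission rounds put weight at most $c\epsilon$ on $u'$. Since $Fq\ge3\epsilon$, (9) lets us choose $\sigma_t$ to supply exactly the remaining weight of every vertex other than $u$. The rest of $\sigma_t$ goes to $u$.

Here $G=B+F$ is constant, so $q\le1/(4G)$ whenever $\epsilon$ is below a constant $\epsilon_0$. Fix a constant $D_0>2G$ that satisfies (10) for all $\epsilon\ge\epsilon_0$. Running the strategy for $D_0$ gives (7) with $r=0$ against every delay $d\ge D_0-1$.

*Small $\epsilon$, type II.* The claim is trivial for bounded $D$, so let $D$ be large. If (10) fails, then $\epsilon=O((\log D)/D)$. Use any switch whose side $\alpha^0$ has loss vector $u$, and set $F=\lfloor D/4\rfloor$ and $q=3\epsilon/F$. The conditions of Lemma 7 hold for large $D$.

Choose $Fq\,\sigma_t(z')=\tilde w_t(z')$ for every vertex $z'\ne u$, and put the rest of $\sigma_t$ on $u$. Only the alarm and transmission rounds can add loss. Thus (6) holds with $r=(B+1)q=O((\log D)/D^2)$, and (7) completes the proof. $\square$

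### 4.3 The Jamming Game

Two changes bring the required delay down to $M+O(\log M)$. We spread transmissions over several switches, and we let a new alarm interrupt a hold.

**Theorem 9** *There is a universal constant $C$ such that, in the jamming game with $K>M$ and $d\ge M+C\log M$, the players can guarantee $R_T\le CM^{3/2}\sqrt{T\ln K}$.*

**Proof:** Run Hedge on the $M$-subsets of channels, with $\delta=1/M$. Let $x_t$ be its vector of inclusion probabilities. Within an epoch, both $x_{t,k}$ and $1-x_{t,k}$ stay within a factor $e^\delta$ of their starting values. Define
$$f(x)=\sum_k\min\{x_k,1-x_k\},\qquad f_0=\min\Big\{\frac1{100},\frac{C_1\log M}M\Big\},$$
where $C_1$ is a large constant. Let $x$ be the vector at the start of the epoch. In each of two cases, we establish (6) with $r=0$ and $D=M+O(\log M)$.

*Case 1: $f(x)>f_0$.* Throughout the epoch, $f(x_t)\ge f_0/2$. Fix $t$. Starting from single channels, repeatedly merge two groups that each have total mass at most $1/4$ under $x_t$. This preserves $f$ and leaves at most $L=4M+1$ groups. A player assigned to a group chooses a channel in it proportionally to $x_t$. It therefore suffices to realize the merged vector $z$, which lies in the polytope
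$$P=\Big\{z:0\le z_k\le1,\ \sum_kz_k=M\Big\}.$$
Every edge of $P$ is a switch: $M-1$ players occupy fixed groups, and the last chooses between two other groups.

Consider the differences between the $z_k$ and their nearest integers. Those of one sign have total absolute value at least $f_0/4$. If one of these has absolute value at least $f_0/4$, select it. Otherwise add them one at a time until that threshold is reached. This gives a set $I$ for which $\sum_{k\in I}z_k$ is at distance at least $f_0/4$ from the integers.

We now use pivotal rounding (Deville & Tillé, 1998; Srinivasan, 2001). Given two fractional coordinates, transfer mass between them until one becomes integral, choosing the direction at random to preserve the mean. Do this within $I$, and separately within its complement, for as long as possible. Exactly one fractional coordinate remains on each side, with values $p$ and $1-p$, where $f_0/4\le p\le1-f_0/4$.

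Thus $z$ is a mixture of points on edges, each of which can give weight $f_0/2$ to the midpoint of its edge. With $n=\lceil2/f_0\rceil$, we obtain
$$z=\tfrac1nz'+\big(1-\tfrac1n\big)z'',$$
where $z'$ is a mixture of midpoints and $z''\in P$. By Carathéodory's theorem, $L$ midpoints suffice for $z'$ and $L$ vertices suffice for $z''$.

Lemma 6 applies with $B=O(\log M)$, uniformly in $C_1\ge1$. For $C_1$ large enough, $2nB\le M+O(\log M)$.

*Case 2: $f(x)\le f_0$.* Rounding $x$ gives the indicator of a set $S$, and $|S|=M$ because $f(x)<1$. Put
$$c_{t,j}=1-x_{t,j}\quad(j\in S),\qquad\epsilon_t=\sum_{j\in S}c_{t,j}=\sum_{k\notin S}x_{t,k}.$$
Write $c_j$ and $\epsilon$ for their starting values, so that $0<\epsilon\le f_0/2$.

For each $j\in S$, define a switch with sender player 1. The other players occupy $S\setminus\{j\}$. Under $\alpha_j^0$, player 1 uses channel $j$. Under $\alpha_j^1$ in round $t$, it chooses $k\notin S$ with probability $x_{t,k}/\epsilon_t$. All the $\alpha_j^0$ occupy exactly $S$. To realize $x_t$, it is therefore enough to use each $\alpha_j^1$ with probability $c_{t,j}$.

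Let $j^*$ maximize $c_j$, and set
$$B=1+\lceil\log_2(M+1)\rceil,\qquad q=\frac{e^{-\delta}\epsilon}{M+B},\qquad F=\big\lceil(M+B)e^{2\delta}(1+10f_0)\big\rceil.$$
The integers $\lfloor2e^{-\delta}c_j/q\rfloor$ sum to at least $M+2B$, and the one for $j^*$ is at least $2$. Hence there are integers $n_j\ge0$ summing to $B$ such that, throughout the epoch,
$$qn_j/2+q\mathbf 1\{j=j^*\}\le c_{t,j}. \tag{11}$$

Run Algorithm 1 with $G=B$, which is allowed since $qB\le\epsilon<1/4$. Make the following changes.

- The idle law is $\alpha_{j^*}^0$.
- A message is either $j\in S$, meaning hold $\alpha_j^1$, or a null symbol, meaning stay idle.
- The $B$ transmission rounds use switch $j$ exactly $n_j$ times, in a fixed order.
- An accepted proposal ends any current hold. The sender raises the alarm by choosing the opposite side of the current switch.

Accepted proposals are more than $B$ rounds apart, so no transmission is interrupted. Every player can follow the procedure from the observed actions.

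The role of round $t$ depends only on coins from $[t-2B-F,t]$. Take $D\ge2B+F+1$, and note that this lower limit is $M+O(\log M)$. For a settled round $t$, let $H$ be the probability that the latest acceptance through round $t$ lies in $[t-B-F,t-B-1]$. Let $q'\le q$ be the probability of an acceptance at $t$ whose predecessor lies in that interval. Neither probability depends on $t$ within the epoch.

Since $B+F\le5(M+B)$ and $h\le2q$, we have $(B+F)h\le5f_0$. Counting acceptances followed by no further proposal gives
$$H\ge Fq\big(1-(B+F)h\big)\ge e^\delta\epsilon(1+10f_0)(1-5f_0)\ge e^\delta\epsilon.$$
In particular, $H\ge\epsilon_t$ and $H\ge2q$.

Suppose first that all messages have one law $\sigma$, and put $\rho=\sigma(S)$. Given $\mathcal G_t$, the probability of using $\alpha_j^1$ is
$$H\sigma(j)+qn_j/2+\mathbf 1\{j=j^*\}(q-q'\rho).$$
The three terms count holds, transmissions, and alarms raised from the idle law. Their sum equals $c_{t,j}$ for the choice
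$$\rho_t=\frac{\epsilon_t-q-qB/2}{H-q'},\qquad\sigma_t(j)=\frac{c_{t,j}-qn_j/2-\mathbf 1\{j=j^*\}(q-q'\rho_t)}H.$$
By (11) and $H\ge\epsilon_t$, we have $0\le\rho_t\le1$ and $\sigma_t(j)\ge0$. The $\sigma_t(j)$ sum to $\rho_t$, and the null symbol receives the remaining probability.

In fact, a message drawn in round $\tau$ uses $\sigma_\tau$. Since $H\ge2q'$, the formulas give
$$q'|\rho_\tau-\rho_t|\le\|c_\tau-c_t\|_1,\qquad H\sum_{j\in S}|\sigma_\tau(j)-\sigma_t(j)|\le2\|c_\tau-c_t\|_1.$$
The probabilities of using the $\alpha_j^1$ therefore differ from $c_t$, in $\ell_1$ norm, by at most
$$3\max_{t-D<\tau\le t}\|c_\tau-c_t\|_1=O(M\eta D).$$
The loss is $1/M$-Lipschitz in the mean of $\chi$, so (6) holds.

Finally, run both cases with one value $D=M+O(\log M)$, regardless of any further delay. Inequality (7), with $\ln N\le M\ln K$ and $\delta=1/M$, gives the theorem. $\square$

## 5 Conclusions

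For unrestricted losses, the impossibility result of [LMAB] survives every fixed delay, with optimal coefficient of order $1/(d+1)$. For a restricted game, some finite delay restores learnability exactly when the game has type I. The criterion concerns unilateral moves at ties, which a count of dimensions does not detect.

**Practical implications.** In the collision model with full information, a jammer that lags by at most $M-2$ rounds can impose linear regret. If it lags by slightly more than $M$ rounds, the transmitters attain $\sqrt T$ regret while moving simultaneously and never colliding.

**Limitations and future work.** Our algorithms require exact observations of both tables and actions. We have not determined the jamming threshold within the additive $O(\log M)$ gap, or optimized the power of $M$ in Theorem 4. The type II bounds match only at horizons where $\sqrt{DT}$ does not dominate. Bandit and noisy feedback are not treated here.

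## A Additional Related Works

The idea of generating correlation through play is established in repeated games (Lehrer, 1991). Gossner & Tomala (2007) study the tradeoff between producing secret correlation and using it under imperfect monitoring, and Bavly & Neyman (2014) conceal correlation from opponents of bounded rationality. Information lags appear in Scarf & Shapley (1957), and delayed jammers appear in coding theory (Dey et al., 2010). These works concern equilibrium payoffs, values or capacities. Regret requires the team to match every fixed mixture of joint actions, and the hard mixtures in Theorem 4 and in type II lie very close to a single action.

In adversarial multiplayer bandits, Alatur et al. (2020) use a coordinator that signals through play, as our senders do. Gan (2026) obtains square-root regret against fixed reward sequences, without collision information or shared randomness. That result uses much weaker feedback than ours. The closest lower bounds are those of Bubeck et al. (2020) and [LMAB], both for delay zero.

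Excluding a fixed mixture, as in (1), follows Blackwell (1956). Classifying games by their adjacent optimal actions is modeled on partial monitoring (Bartók et al., 2014), although the criterion and rates differ. The acceptance rule of Algorithm 1 is a one-sided form of Matérn's hard-core thinning.
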